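# Condition numbers under faithfulness assumptions in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Résumé :** On considère une loi gaussienne non dégénérée de $p$ variables, de graphe de concentration connexe, *fidèle* à ce graphe ou à son graphe de covariance. Soient $\lambda$ la plus petite valeur absolue non nulle de ses corrélations partielles et $\kappa$ le conditionnement de sa matrice de covariance. On montre que $\lambda\le C(1+\log\kappa)/p$, où $C$ est une constante absolue. Pour $p\ge4$ et $1\le L\le\sqrt p$, on construit une loi *bi-fidèle*, à graphes complets, telle que $\log\kappa\le L$ et $\lambda\ge cL/(p(1+\log L)^2)$. Dans ce domaine, la borne est donc optimale à un facteur $O((1+\log L)^2)$ près.

**Abstract :** Consider a nonsingular Gaussian distribution on $p$ variables which has a connected concentration graph and is faithful to this graph or to its covariance graph. Let $\lambda$ be the smallest nonzero absolute value of its partial correlations, and $\kappa$ the condition number of its covariance matrix. We prove that $\lambda\le C(1+\log\kappa)/p$ for an absolute constant $C$, so that $\kappa$ grows exponentially with $\lambda p$. For $p\ge4$ and $1\le L\le\sqrt p$, we construct a bi-faithful distribution with complete graphs, $\log\kappa\le L$ and $\lambda\ge cL/(p(1+\log L)^2)$. In particular, for fixed $0<\alpha<1/2$, the least value of $\log\kappa$ compatible with $\lambda\ge p^{\alpha-1}$ is $p^{\alpha+o(1)}$, whether one faithfulness assumption is imposed or both.

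**Key Words :** Graphical models, bi-faithfulness, strong faithfulness, partial correlations, condition number

Many procedures for recovering a gene network remove an edge as soon as some partial correlation appears to vanish (see Wille and Bühlmann (2006), Castelo and Roverato (2006)). They rest on a *faithfulness* assumption, which forbids the zeros that the graph does not explain. With finitely many observations, the remaining partial correlations must also stay away from zero. This is the *strong faithfulness* of Zhang and Spirtes (2003), used in high dimension by Kalisch and Bühlmann (2007). Uhler *et al.* (2013) showed, for several classes of directed graphs, that it fails on a large part of the parameter space. Such volume estimates describe typical parameters. Our question is how well the best distribution can do.

Malouche and Rajaratnam (2009) compared faithfulness to the concentration graph with faithfulness to the covariance graph. They found that if both hold for non-empty separators, each connected component $U$ of either graph is complete or has only separators of size $|U|-2$. This restricts the shape of a component but not its size. We show that, for Gaussian distributions, keeping the nonzero partial correlations away from zero bounds the size in terms of the logarithm of the condition number. We then construct examples which limit any further improvement.

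Let us fix the notation. Throughout, $\mathbf X_V=(X_v,\,v\in V)'$ has a real Gaussian distribution $P$ with positive definite covariance matrix $\Sigma$. We put $K=\Sigma^{-1}$ and $p=|V|$. The partial covariance and partial correlation of $X_u$ and $X_v$ given $\mathbf X_S$ are $\sigma_{uv|S}$ and $\rho_{uv|S}$. The *covariance graph* $G_0$ joins $u\neq v$ when $\Sigma_{uv}\ne0$, and the *concentration graph* $G$ joins them when $K_{uv}\neq0$. The two graphs have the same connected components. By the global Markov property, separation in $G$ implies conditional independence (see Lauritzen (1996)).

Following Malouche and Rajaratnam (2009), $P$ is *$g$-faithful* if, for all $u\ne v$ and all non-empty $S\subseteq V\setminus\{u,v\}$,
$$\rho_{uv|S}=0\ \Rightarrow\ S\text{ separates }u\text{ and }v\text{ in }G .$$
It is *$g_0$-faithful* if, for the same triples,
$$\rho_{uv|V\setminus(S\cup\{u,v\})}=0\ \Rightarrow\ S\text{ separates }u\text{ and }v\text{ in }G_0 ,$$
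and *bi-faithful* if it has both properties. Replacing $\Sigma$ by $K$ exchanges the two graphs and the two assumptions (see Lněnička and Matúš (2007), Malouche *et al.* (2013)).

We call *margin* the smallest nonzero value $\lambda$ of $|\rho_{uv|S}|$, over all $u\ne v$ and all $S$. We measure collinearity by the spectral condition number $\kappa$ of $\Sigma$, and by the largest variance inflation factor
$$\nu=\max_u\Sigma_{uu}K_{uu}\le\kappa .$$
The numbers $\lambda$, $\nu$ and $\kappa$ are the same for $\Sigma$ and $K$.

When no partial correlation vanishes, each new conditioning variable multiplies a residual variance by at most $1-\lambda^2$. This gives the elementary bound $\log\nu\ge\lambda^2(p-1)$, whose right side stays below $1$ for $\lambda\le p^{-1/2}$. Theorem 1 replaces $\lambda^2$ by $\lambda$, up to constants, for every connected graph. Theorem 2 shows that collinearity really can be traded for margin at nearly this rate. We know of no earlier determination of this trade-off.

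**Theorem 1.** There is an absolute constant $C$ with the following property. Let $P$ be a nonsingular Gaussian distribution which is $g$-faithful or $g_0$-faithful. Then every connected component $U$ with $|U|\ge2$ satisfies
$$\lambda\,|U|\le C(1+\log\nu)\le C(1+\log\kappa).$$

**Theorem 2.** Let $p\ge4$. There are bi-faithful Gaussian distributions on $p$ variables of each of the following kinds.

i. For any given $L$ with $1\le L\le\sqrt p$, no partial correlation vanishes, $\log\kappa\le L$, and
$$\lambda\ge\frac{L}{320\,(3+\log_2L)^2\,p}.$$

ii. No partial correlation vanishes, $\log\nu\le7p$, and $\lambda\ge2\sqrt2/3$.

iii. $G$ is complete, $G_0$ is the complement of any given matching, $\nu\le2$, and $\lambda\ge1/(5p)$.

Part i is the main construction. With Theorem 1, it determines the best margin of a connected model with $\log\kappa\le L$, for $1\le L\le\sqrt p$, up to a factor $O((1+\log L)^2)$. For example, if $\kappa$ may be a fixed positive power of $p$, the best margin is $(\log p)/p$ up to a factor $O((\log\log p)^2)$.

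Parts ii and iii are short computations. They show that the bound in terms of $\nu$ has the right order at both ends of its range. Part iii also covers the non-complete graphs of Malouche and Rajaratnam (2009). We do not determine the best margin for $L$ between $\sqrt p$ and $p$, nor whether the logarithmic loss in part i is necessary.

The proofs need a few standard facts. A *minor* of $\Sigma$ is the conditional covariance matrix $\Sigma^{A|S}$ of $\mathbf X_A$ given $\mathbf X_S$, with $A$ and $S$ disjoint. Taking a minor does not increase $\nu$, and keeps the eigenvalues between the extreme eigenvalues of $\Sigma$. Duality takes the form
$$(\Sigma^{A|S})^{-1}=K^{A|V\setminus(A\cup S)} .\tag{1}$$
Let $J(A;B|S)$ be twice the conditional mutual information of $\mathbf X_A$ and $\mathbf X_B$ given $\mathbf X_S$. It obeys the chain rule, and
$$J(u;v|S)=-\log(1-\rho_{uv|S}^2)\ge\rho_{uv|S}^2,\qquad J(u;B|S)=\log\frac{\sigma_{uu|S}}{\sigma_{uu|S\cup B}}\le\log\nu .$$

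Given positive weights $x_u$, we write $x(A)=\sum_{u\in A}x_u$. The weights are *admissible* if $J(u;v|S)\ge x_ux_v$ for all $u,v,S$. Admissibility is preserved by minors, inversion and rescaling of the variables. A symmetric matrix is *flat* if its eigenvalues lie in $[1/1.1,\,1.1]$.

We first extract a large flat minor. The random conditioning below adapts the arguments of Montanari (2008) and Raghavendra and Tan (2012). We also use the paving theorem of Marcus *et al.* (2015): for every $\theta>0$ there is an integer $r$ such that the indices of any symmetric matrix $T$ with zero diagonal can be partitioned into $r$ sets $Q$, each satisfying $\|T_{QQ}\|\le\theta\|T\|$. Matrix norms are operator norms.

**Lemma 1.** There is an absolute constant $c_1>0$ such that, for any $\Sigma$ and any positive weights, some minor $\Sigma^{A|S}$ is flat after rescaling and satisfies $x(A)\ge c_1x(V)/(1+\log\nu)$.

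*Proof.* Put $\theta=1/40$, $\delta=\log(1+\theta^3)$ and $t=\lceil2(1+\log\nu)/\delta\rceil$. Colour the vertices independently and uniformly with $1,\dots,t$. Let $V_j$ be the class of colour $j$, and $S_j=\bigcup_{i<j}V_i$.

Fix $u$ and the colours of the other vertices. The $t$ nonnegative numbers $J(u;V_j\setminus\{u\}\,|\,S_j\setminus\{u\})$ have sum at most $\log\nu$. Hence, with probability at least $1/2$, the one indexed by the colour of $u$ is at most $\delta$. Call $u$ good in this case. For some colouring and some $j$, the good vertices of colour $j$ form a set $A_0$ of weight at least $x(V)/(2t)$.

Let $R$ be $\Sigma^{A_0|S_j}$ rescaled to unit diagonal. Then $(R^{-1})_{uu}\le1+\theta^3$. Consequently every minor $B$ of $R$, and the inverse of every such minor, satisfies
$$(B+B^{-1}-2I)_{uu}\le\theta^3\quad\text{for all }u.\tag{2}$$

We claim that a positive definite $B$ satisfying (2) has a principal submatrix $B_{QQ}\succeq I/1.1$ carrying at least a fraction $1/r$ of its weight. Let $\Pi$ be the spectral projection of $B$ for the eigenvalues at least $1-\theta$. Since
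$$\theta^2(I-\Pi)\preceq B+B^{-1}-2I,$$
we have $\Pi_{uu}\ge1-\theta$. Pave $\Pi-\operatorname{diag}\Pi$, whose norm is at most $1$, and take the heaviest part $Q$. Then
$$B_{QQ}\succeq(1-\theta)\Pi_{QQ}\succeq(1-\theta)(1-2\theta)I\succeq I/1.1 .$$

Apply the claim to $R^{-1}$. The inverse of the resulting submatrix is a minor $B\preceq1.1I$ of $R$. Applying the claim to $B$ gives a flat minor of weight at least $x(V)/(2tr^2)$. ∎

Next we show that, in a flat matrix of large admissible weight, some partial covariance would cross zero in small steps. Duality supplies the direction of travel.

**Lemma 2.** If $\Sigma$ is flat and the weights are admissible and at most $1$, then $x(V)\le10^4$.

*Proof.* Suppose that $m=x(V)>10^4$. We have $\rho_{uv|S}^2\ge1-e^{-x_ux_v}\ge x_ux_v/2$. Thus, for both $\Sigma$ and $K$,
$$|\sigma_{uv|S}|\ge\tfrac12\sqrt{x_ux_v}.\tag{3}$$

Call a $3\times3$ covariance matrix *coherent* if the product of its three entries above the diagonal is positive. If this product is negative, the inverse is coherent. Indeed, after changing signs of variables all three entries are negative, and then cofactors such as $B_{13}B_{23}-B_{12}B_{33}$ are positive.

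Draw $u,v,w$ independently with probabilities proportional to the weights. Independently, draw a uniform subset $S$ of $V$. With probability at least $(1-3/m)/8$, the three vertices are distinct and outside $S$. Write $\Delta=\{u,v,w\}$. In that event, by (1), at least one of $\Sigma^{\Delta|S}$ and $K^{\Delta|V\setminus(\Delta\cup S)}$ is coherent. Complementation in $V\setminus\Delta$ preserves the uniform distribution. So, after exchanging $\Sigma$ and $K$ if necessary, we can fix $S$ such that, with probability at least $0.06$, the vertices $u,v,w$ index a coherent submatrix of $B=\Sigma^{V\setminus S|S}$.

Put $\beta_{uv}=|B_{uv}|/\sqrt{x_ux_v}$ for distinct $u,v\notin S$, and $\beta_{uv}=0$ otherwise. Since $\|B-I\|\le0.1$, we have $\sum_{u\ne w}B_{uw}^2\le0.01$ for each $w\notin S$. Hence
$$\mathbb E[x_w\beta_{uw}\beta_{vw}]\le\mathbb E[x_w\beta_{uw}^2]\le0.01/m .$$
By symmetry, with probability at least $0.02$ the triple is coherent and $\beta_{uv}$ is the smallest of its three values. Markov's inequality then gives a fixed pair $u,v$ and a set $W_0$ with $x(W_0)\ge m/100$ such that every $w\in W_0$ forms a coherent triple with $u,v$, and
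$$\beta_{uw},\ \beta_{vw}\ge\mu:=\beta_{uv}\ge\tfrac12,\qquad x_w\beta_{uw}\beta_{vw}\le1/m .$$
Change signs of variables so that $B_{uv}$, and all $B_{uw},B_{vw}$ with $w\in W_0$, are positive.

Since $\sum_{i,j\ge0}2^{-i-j}=4$, there are $\alpha=2^i\mu$ and $\gamma=2^j\mu$ such that
$$W=\{w\in W_0:\ \alpha\le\beta_{uw}<2\alpha,\ \gamma\le\beta_{vw}<2\gamma\}$$
has weight at least $2^{-i-j}m/400$. Thus $\alpha\gamma\,x(W)\ge\mu^2m/400\ge4\mu$. Put $a_w=\beta_{uw}\sqrt{x_w}$ and $b_w=\beta_{vw}\sqrt{x_w}$. For $T\subseteq W$, define
$$f(T)=\frac{\sigma_{uv|S\cup T}}{\sqrt{x_ux_v}}=\mu-a_T'B_{TT}^{-1}b_T .$$
We have $a_T'b_T\ge\alpha\gamma\,x(T)$, $\|a_T\|\|b_T\|\le4\alpha\gamma\,x(T)$ and $\|B_{TT}^{-1}-I\|\le0.1$. Therefore $f(T)\le\mu-0.6\,\alpha\gamma\,x(T)$, which is negative once $x(T)\ge x(W)/2$.

Suppose that $x(T)<x(W)/2$, and put $D=W\setminus T$. Set $\tilde a=a_D-B_{DT}B_{TT}^{-1}a_T$, and define $\tilde b$ likewise. Since $\|B_{DT}B_{TT}^{-1}\|\le0.11$,
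$$\|\tilde a\|\le2.22\,\alpha\sqrt{x(D)},\qquad\|\tilde b\|\le2.22\,\gamma\sqrt{x(D)} .$$
By Cauchy–Schwarz, some $w\in D$ has $|\tilde a_w\tilde b_w|\le5\alpha\gamma x_w\le5/m$. For this $w$,
$$|f(T\cup\{w\})-f(T)|=|\tilde a_w\tilde b_w|/\sigma_{ww|S\cup T}\le6/m .$$
Starting from $f(\emptyset)=\mu>0$, we thus reach a negative value in steps of size at most $6/m$. Some $T$ on the way has $|f(T)|<1/2$, contrary to (3). ∎

The weights allow us to treat arbitrary graphs, through the following decomposition.

**Lemma 3.** The vertices of a connected graph $H$ of order $q\ge20$ can be partitioned into a possibly empty set $S_0$, a connected *core* $Q$, and connected *arms* $A_1,\dots,A_k$ with *bases* $b_i\in A_i$, such that:

i. $b_i$ has a neighbour in $Q$, and all neighbours of $A_i\setminus\{b_i\}$ lie in $A_i\cup S_0$;

ii. $s=\sum_i|A_i|\ge q/70$, and $|A_i|\le2s/3$ for every $i$.

*Proof.* Let $Z$ be the set of vertices of degree at least $3$.

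Suppose first that $|Z|\ge q/10$. Take a maximal family of vertex-disjoint stars with three edges, say $h$ stars covering a set $Y$. By maximality each vertex of $Z\setminus Y$ has a neighbour in $Y$. Attach it to one such neighbour. In the resulting forest the degrees on $Y$ sum to at least $6h+|Z|-4h$, so
$$\sum_{y\in Y}(\deg y-2)_+\ge\max(h,|Z|-6h)\ge|Z|/7 .$$
A spanning tree extending this forest has at least $2+q/70$ leaves. Take its leaves as arms and its other vertices as core.

Suppose now that $|Z|<q/10$. As long as possible, delete a vertex outside $Z$ which lies on a cycle of the current graph. Such a vertex has degree $2$, so the graph stays connected. Its neighbours are never deleted afterwards, since each is in $Z$ or now has degree at most $1$. Let $D$ be the deleted set. If $|D|\ge q/10$, take its vertices as arms and the rest as core.

Otherwise put $S_0=D$. The remaining graph has $q'\ge9q/10$ vertices, and all its cycles lie in $Z$. Contracting the components of $H_Z$ in it gives a tree. Weight each node by the number of vertices it represents, and let $Q$ be a centroid node. Removing $Q$ leaves components of size at most $q'/2$, each joined to $Q$ by exactly one edge. These are the arms. Since $|Q|\le q/10\le q'/9$, we have $s\ge8q'/9$, which gives ii. ∎

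**Proof of Theorem 1.** By duality we may assume that $P$ is $g$-faithful. Since $\lambda\le1$, we may assume that $|U|>20$. Choose $o\in U$ such that $G_{U\setminus\{o\}}$ is connected, and apply Lemma 3 to this graph. Let $R$ be the conditional covariance matrix of the bases given $S_1=S_0\cup\{o\}$. We claim that the weights $x_{b_i}=\lambda|A_i|$ are admissible for $R$.

Fix $i\ne j$, and let $S$ consist of $S_1$ and any set of bases other than $b_i,b_j$. List $A_i$ as $u_1,u_2,\dots$ by non-increasing distance from $b_i$ inside $A_i$. List $A_j$ as $v_1,v_2,\dots$ in the same way. Then $u_h$ and $v_l$ are joined, through the core, by a path avoiding the non-empty set
$$S_{hl}=S\cup\{u_1,\dots,u_{h-1},v_1,\dots,v_{l-1}\}.$$
By $g$-faithfulness, $|\rho_{u_hv_l|S_{hl}}|\ge\lambda$. Lemma 3.i and the global Markov property give the first equality below, and the chain rule gives the second:
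$$J(b_i;b_j|S)=J(A_i;A_j|S)=\sum_{h,l}J(u_h;v_l|S_{hl})\ge\lambda^2|A_i||A_j| .$$
This proves the claim.

The total weight is $\lambda s$. If all weights are at most $1$, Lemmas 1 and 2 give $\lambda s\le10^4(1+\log\nu)/c_1$. If some $x_{b_i}>1$, the chain rule and Lemma 3.ii give
$$\log\nu\ge\sum_{j\ne i}x_{b_i}x_{b_j}\ge\lambda s/3 .$$
Since $s\ge(|U|-1)/70$, the theorem follows. ∎

We turn to the construction. The variables are grouped in blocks of size $\ell=2^d$. Each block consists of the values of a random polynomial at $\ell$ very close points. Conditioning on *any* $s$ of these values is then almost the same as conditioning on the *first* $s$ coefficients. This is the mechanism behind flat limits of kernel matrices (see Barthelmé and Usevich (2021)). We couple the blocks by Walsh functions, whose initial sums are small on average.

Index the coordinates of $\mathbb R^\ell$ by $0,\dots,\ell-1$, with unit vectors $e_t$. Let $E_s$ be the projection on the first $s$ coordinates. Put $\mathbf m(y)=(1,y,\dots,y^{\ell-1})'$, and take the nodes $y_i=i/(20\ell^3)$ for $1\le i\le\ell$.

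**Lemma 4.** For any $s$ nodes, the orthogonal projection $\Pi$ onto the span of their vectors $\mathbf m(y_i)$ satisfies $\|\Pi-E_s\|\le1/(10\ell)$.

*Proof.* The divided differences $q_t$ of $\mathbf m$ at the first $t+1$ chosen nodes, $0\le t<s$, form a basis of the span. The coordinates of $q_t$ below $t$ vanish, and coordinate $t$ equals $1$. Coordinate $t+k$ is the sum of all monomials of degree $k$ in these nodes, so it lies in $[0,(20\ell)^{-k}]$.

The matrix with columns $q_t-e_t$ therefore has row and column sums at most $1/(10\ell)$, hence norm at most $1/(10\ell)$. So every unit vector in the range of $E_s$ is within this distance of the range of $\Pi$. The two ranges have equal dimension, which gives the bound. ∎

Let $F$ be a field with $N\ge\ell$ elements, where $N$ is a power of $2$, and put $F^*=F\setminus\{0\}$. Fix a surjective $\mathbb F_2$-linear map $\pi:F\to\mathbb F_2^d$. Identify $t=\sum_{i<d}t_i2^i$ with its binary digits, and define
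$$\chi_z(t)=(-1)^{\langle\pi(z),t\rangle},\qquad\omega(z)=\max_{s\le\ell}\Big|\sum_{t<s}\chi_z(t)\Big|\ge1 .$$
We regard $\chi_z$ as a vector of $\mathbb R^\ell$. The coordinatewise product of $\chi_y$ and $\chi_z$ is $\chi_{y+z}$.

**Lemma 5.** Let $a\ne b$ in $F^*$ and $j\ge1$. With $c_0=a$ and $c_{j+1}=b$,
$$\sum_{c_1,\dots,c_j\in F^*}\ \prod_{i=1}^j\omega(c_{i-1}c_i+c_ic_{i+1})\le j\Big(\frac{N(d+2)}2\Big)^j .$$

*Proof.* Suppose that the first nonzero coordinate of $\pi(z)$ has index $i$. Then $\chi_z$ is constant on dyadic intervals of length $2^i$ and sums to zero on those of length $2^{i+1}$. Thus $\omega(z)=2^i$, and this occurs for a fraction $2^{-i-1}$ of $F$. On the remaining fraction $1/\ell$ we have $\pi(z)=0$ and $\omega(z)=\ell$. Hence $\sum_z\omega(z)=N(d+2)/2$.

Put $z_i=c_ic_{i+1}$ for $0\le i\le j$, and $h_i=z_{i-1}+z_i$. It suffices to show that each $(h_1,\dots,h_j)$ comes from at most $j$ sequences. Given the $h_i$, the sequence is determined by $z_0$, since $z_i=z_0+h_1+\dots+h_i$ and $c_{i+1}=z_i/c_i$. Moreover,
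$$b\prod_{i\text{ even}}z_i=a\prod_{i\text{ odd}}z_i\quad(j\text{ odd}),\qquad\prod_{i\text{ even}}z_i=ab\prod_{i\text{ odd}}z_i\quad(j\text{ even}).$$
The first equation has degree $(j+1)/2$ in $z_0$, with leading coefficient $b-a\ne0$. The second is monic of degree $j/2+1$. Each has at most $j$ roots. ∎

**Proof of Theorem 2.i.** Let $M$ be the block matrix indexed by $F^*$ with $M_{aa}=0$ and $M_{ab}=\chi_{ab}\chi_{ab}'$ for $a\ne b$. The subscript of $\chi$ is the product in $F$. The $\ell$ distinct vectors $\chi_z/\sqrt\ell$ form an orthonormal basis. In this basis each row of $M$ has at most $N/\ell$ nonzero entries, all equal to $\ell$. So $\|M\|\le N$. Put
$$\tau=\frac1{4(d+2)N},\qquad\Gamma=I+\tau M .$$
The eigenvalues of $\Gamma$ lie in $[7/8,9/8]$. Let $\mathbf Z=(\mathbf Z_a,\,a\in F^*)$ be centred Gaussian with covariance $\Gamma$, and define
$$X_{a,i}=\mathbf m(y_i)'\mathbf Z_a,\qquad a\in F^*,\ 1\le i\le\ell .$$
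We show that all partial correlations of these variables are at least $\tau/2$ in absolute value.

Fix $u,v,S$. Conditioning on $\mathbf X_S$ is conditioning on $\Pi\mathbf Z$, where $\Pi=\bigoplus_c\Pi_c$ and $\Pi_c$ is the projection of Lemma 4 for the nodes of $S$ in block $c$. Let $u$ lie in block $a$, and let this block contain $s$ elements of $S$. Adding $u$ to $S$ adds $\phi\phi'$ to $\Pi_a$, for a unit vector $\phi$ with $\Pi_a\phi=0$. By Lemma 4,
$$\|\phi\phi'-e_se_s'\|\le1/(5\ell).\tag{4}$$
Modulo the span of $\mathbf X_S$, the variable $X_u$ is a nonzero multiple of $\phi'\mathbf Z_a$. Define $\psi$ in the same way for $v$, in block $b$. Up to sign, $\rho_{uv|S}$ is the correlation of $\phi'\mathbf Z_a$ and $\psi'\mathbf Z_b$ given $\Pi\mathbf Z$. Both conditional variances lie in $[7/8,1]$.

Suppose that $a=b$, so that $\ell\ge2$. By (4), the angle between $\phi$ and $\psi$ has sine at most $1/5$. As $\mathbf Z_a$ has identity covariance, the variance of $\psi'\mathbf Z_a$ given $\phi'\mathbf Z_a$ and $\Pi\mathbf Z$ is at most $1/25$. Hence $1-\rho_{uv|S}^2\le(1/25)/(7/8)$, and $|\rho_{uv|S}|\ge0.9$.

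Suppose that $a\ne b$. Since $\|\chi_z\|^2=\ell$, Lemma 4 and (4) give, for all $y,z\in F$,
$$(\phi'\chi_z)^2,\ (\psi'\chi_z)^2\in[0.8,1.2],\qquad|\chi_y'\Pi_c\chi_z|\le1.1\,\omega(y+z).\tag{5}$$
Extend $\phi$ and $\psi$ by zero outside their blocks. Then $\Pi\phi=\Pi\psi=0$ and $\phi'\psi=0$. Expanding the Schur complement, their conditional covariance is
$$\sum_{j\ge0}(-1)^j\tau^{j+1}\phi'M(\Pi M)^j\psi .$$
By (5), the term $j=0$ has absolute value at least $0.8\tau$. For $j\ge1$, in the notation of the proof of Lemma 5,
$$\phi'M(\Pi M)^j\psi=\sum(\phi'\chi_{z_0})\Big(\prod_{i=1}^j\chi_{z_{i-1}}'\Pi_{c_i}\chi_{z_i}\Big)(\chi_{z_j}'\psi),$$
where the sum is over sequences with $c_i\ne c_{i+1}$. By (5) and Lemma 5, the $j$-th term of the series has absolute value at most $1.2\,\tau j(1.1/8)^j\le1.2\,\tau j7^{-j}$. Since $\sum_{j\ge1}j7^{-j}=7/36$,
$$|\rho_{uv|S}|\ge\big(0.8-1.2\cdot\tfrac7{36}\big)\tau\ge\tau/2 .$$

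We now bound $\kappa$. The covariance matrix of the $X_{a,i}$ is $(I\otimes\Phi)\Gamma(I\otimes\Phi)'$, where $\Phi$ has rows $\mathbf m(y_i)'$. We have $\|\Phi\|\le\ell$. The columns of $\Phi^{-1}$ are the coefficient vectors of the Lagrange polynomials, and each has absolute sum at most $(40\ell^3)^{\ell-1}$. Therefore
$$\kappa\le\tfrac97\,\ell^3(40\ell^3)^{2\ell-2}.$$
This gives $\log\kappa\le5\ell(d+2)$ in general, and $\log\kappa\le1$ when $\ell=1$.

Choose the largest $d\ge0$ with $5\cdot2^d(d+2)\le L$, or $d=0$ if there is none. In both cases
$$\log\kappa\le L,\qquad\ell\le L\le\sqrt p,\qquad L<10\ell(d+3).$$
Let $N$ be the least power of $2$ with $N\ge p/\ell+1$, so that $\ell\le N\le4p/\ell$. Keep any $p$ of the $(N-1)\ell$ variables. This does not increase $\kappa$, and
$$\lambda\ge\frac\tau2\ge\frac{\ell}{32(d+2)p}\ge\frac{L}{320(d+3)^2p},\qquad d\le\log_2L .$$
No partial correlation vanishes, so both graphs are complete and the distribution is bi-faithful. ∎

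**Proof of Theorem 2.ii.** Take the Cauchy matrix $\Sigma_{uv}=1/(t_u+t_v)$, with $t_u=p+u$ for $1\le u\le p$. Cauchy's determinant formula shows that it is positive definite and that
$$\sigma_{uv|S}=\frac1{t_u+t_v}\prod_{w\in S}\frac{(t_u-t_w)(t_v-t_w)}{(t_u+t_w)(t_v+t_w)},$$
also when $u=v$. Thus $|\rho_{uv|S}|=2\sqrt{t_ut_v}/(t_u+t_v)\ge2\sqrt2/3$ for every $S$. The same formula gives
$$\Sigma_{uu}K_{uu}\le\Big(\frac{(4p)^{p-1}}{(u-1)!\,(p-u)!}\Big)^2\le(8e)^{2p}\le e^{7p}.\qquad∎$$

**Proof of Theorem 2.iii.** Let $\Sigma=B+\frac14\mathbf 1\mathbf 1'$, where $B$ has diagonal entries $3/4$, entries $-1/4$ on the matching, and zeros elsewhere. Then $\frac12I\preceq B\preceq I$ and $\Sigma_{uu}=1$, so $\nu\le2$. The rank-one update formula gives, for $u\neq v$,
$$\sigma_{uv|S}=B_{uv}+\frac{\eta_u\eta_v}{4+t},\qquad t=\mathbf 1'B_{SS}^{-1}\mathbf 1\in[\,|S|,2|S|\,].$$
Here $\eta_u=4/3$ if $u$ is matched to a vertex of $S$, and $\eta_u=1$ otherwise.

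For a pair outside the matching, $\sigma_{uv|S}\ge1/(2p)$. For a matched pair, $\sigma_{uv|S}=-t/(4(4+t))$. This vanishes when $S=\emptyset$ and is at most $-1/20$ otherwise. Conditional variances are at most $1$, so $\lambda\ge1/(5p)$. The only vanishing partial correlations are the marginal correlations of matched pairs. Hence the graphs are as stated and the distribution is bi-faithful. ∎
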